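\documentclass[11pt]{article}
\usepackage{palatino}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\DeclareMathOperator{\spec}{Spec}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
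\newtheorem{corr}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{asmp}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{Width-Independent Zeroth-Order Training of\\ Deep Networks with Smooth Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the training of deep networks from loss values alone, by the Gaussian two-point method known as weight perturbation or MeZO. Existing bounds on its cost grow with the number of parameters, or with an effective dimension of the Hessian which itself grows with the width. We prove that the cost does not depend on the width, for smooth networks of any fixed depth with all layers trained, once the width $m$ exceeds a polynomial threshold. There are two technical contributions. First, we bound the Hessian of the network along the Gaussian probes, with no dependence on $m$, uniformly over a region of their span whose layerwise spectral radius is of order $\sqrt m$. Second, we derive geometric convergence from this restricted bound. For $n$ samples, square loss, and smallest kernel eigenvalue $\lambda$, the method reaches loss $\epsilon$ after $O((n/\lambda)^{3/2}\log\frac1\epsilon)$ loss evaluations, up to an iterated logarithm of $1/\epsilon$. The step size and the probe radius are also independent of $m$, and a polynomial bound holds for every batch size. For $\tanh$ networks on well-conditioned inputs, $O(n)$ evaluations reach any fixed accuracy, which no method based on loss values can improve.
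\end{abstract}

\section{Introduction}
\label{sec:intro}

Training without backpropagation has become practical at a scale that optimization theory did not predict. The basic method draws a Gaussian probe, evaluates the loss at two points along it, and moves along the probe in proportion to the difference \citep{spall,cauw,nesterov}. Its classical guarantees are slower than those of gradient descent (GD) by a factor equal to the number of parameters \citep{ghadimi,nesterov}, and for general objectives a dependence on the dimension is unavoidable \citep{duchi}. Yet versions of it train deep policies \citep{salimans} and fine-tune language models with billions of parameters \citep{malladi}. The prevailing explanation \emph{assumes} that the Hessian has a small effective dimension \citep{malladi,yue}.

This assumption does not explain independence of the model size, even for the simplest networks: with one hidden layer of width $m$ and one sample, the effective dimension is of order at least $\sqrt m$ (Remark~\ref{rem:rank}). The usual analysis of wide networks does not apply either. It confines the iterates to a Euclidean ball whose radius does not depend on $m$, whereas one step along a Gaussian probe, with a width-independent step size, moves an $m\times m$ layer by order $m$ in Frobenius norm. This leaves a basic question: can the two-point method train all layers of a nonlinear deep network with a number of loss evaluations that does not grow with the width?

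We show that it can. Our starting point is the idea of \citet{banerjee}, developed for GD, that the derivatives of a smooth network are governed by the \emph{layerwise spectral norms} of its weights, out to radius $\sqrt m$, and that curvature needs to be controlled only in a \emph{restricted} set of directions. A Gaussian $m\times m$ probe has spectral norm about $2\sqrt m$. So their ball has exactly the scale on which zeroth-order training takes place.

Building on this, we make two technical contributions. First, we bound the Hessian of the predictor along the probes (Section~\ref{sec:hessian}). The bound is uniform over any fixed set of coefficient vectors in the unit ball of the probe subspace. It depends on the Gaussian width of that set and not on $m$. Uniformity is what allows us to apply it to iterates that are themselves functions of the probes.

Second, we turn this bound into a restricted smoothness property and prove geometric convergence of the square loss (Section~\ref{sec:opt}). The number of evaluations, the step size, and the probe radius are all independent of $m$. We also prove that the weights do travel a spectral distance of order $\sqrt m$, and we extend the guarantee to mini-batches. To our knowledge, these are the first width-independent convergence guarantees for zeroth-order training of all layers of a nonlinear network. For $\tanh$ networks on well-conditioned inputs, the dependence on the sample size is optimal (Section~\ref{sec:lower}).

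Section~\ref{sec:related} reviews related work, Section~\ref{sec:setup} fixes the setting, and Section~\ref{sec:conc} concludes. Complete proofs are given in the Appendix.

\section{Related Work}
\label{sec:related}

Derivative-free optimization has a large literature, and we discuss only the work nearest to ours. \citet{malladi} replace the dimension by the effective rank of a matrix that is assumed to dominate the Hessian near each iterate. \citet{yue} use sums of singular values of the Hessian, and \citet{dpzero} use an effective rank assumption for private training. We assume nothing about the Hessian.

Learning curves of perturbation methods have been computed for linear networks \citep{werfel,zuge}. The diffusion of the weights in directions irrelevant to the task is discussed by \citet{zuge} and, for node perturbation, by \citet{hiratani}. Recently, \citet{nzk} and \citet{zokernel} described zeroth-order updates in function space through a randomized tangent kernel. For a model that is linear in its parameters, such as a linearized network, the loss depends on at most $n$ directions and the diffusion is harmless. In a nonlinear network it changes the features by an amount that does not vanish with the width, and this is the difficulty we address.

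Convergence of GD for wide smooth networks rests on the Neural Tangent Kernel (NTK) and on Hessian bounds \citep{jacot,du,liu20,liu22}. \citet{banerjee} extended the Hessian bound of \citet{liu20} from Euclidean balls to layerwise spectral norm balls. Our Lemma~\ref{lem:ball} is their argument, adapted to a standard Gaussian last layer. Controlling restricted curvature by a Gaussian width is familiar from high-dimensional statistics \citep{gordon,bcfs}. Training in random subspaces was studied empirically by \citet{intrinsic} and related to Gaussian widths of sublevel sets by \citet{larsen}.

\section{Problem Setup: Zeroth-Order Training of Deep Networks}
\label{sec:setup}

We are given inputs $\x_1,\dots,\x_n\in\R^d$, which form the rows of $X$, and labels $\y\in\R^n$. The network has $L$ hidden layers of width $m\ge d$:
\begin{equation}
\label{eq:net}
\alpha^{(0)}=\sqrt m\,\x,\qquad h^{(l)}=\frac{W^{(l)}\alpha^{(l-1)}}{\sqrt m},\qquad \alpha^{(l)}=\phi(h^{(l)}),\qquad f(\theta;\x)=\frac{\bv^\top\alpha^{(L)}}{\sqrt m},
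\end{equation}
where $l\in[L]:=\{1,\dots,L\}$ and $\theta=(W^{(1)},\dots,W^{(L)},\bv)\in\R^p$. For nonempty $I\subseteq[n]$ let
\[
\cL_I(\theta)=\frac1{2|I|}\sum_{i\in I}(f(\theta;\x_i)-y_i)^2,\qquad \cL=\cL_{[n]}.
\]
The Jacobian $J(\theta)\in\R^{n\times p}$ has rows $\nabla_\theta f(\theta;\x_i)^\top$, and $K(\theta)=J(\theta)J(\theta)^\top$ is the NTK. We write $\|\cdot\|_2$ for the Euclidean and spectral norms, and $\g$ for a standard Gaussian vector of the appropriate dimension.

At step $t\in[T]$ the \emph{two-point method} draws a probe $\z_t\sim\cN(0,I_p)$ and a uniformly random batch $I_t$ of a fixed size, independently of each other and of the past, and sets
\begin{equation}
\label{eq:alg}
D_t=\frac{\cL_{I_t}(\theta_{t-1}+\mu\z_t)-\cL_{I_t}(\theta_{t-1}-\mu\z_t)}{2\mu},\qquad \theta_t=\theta_{t-1}-\eta D_t\z_t .
\end{equation}
Here $\eta>0$ is the step size and $\mu>0$ is the probe radius. The full-batch method has $I_t=[n]$.

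\begin{asmp}[\textbf{Activation}]
\label{as:act}
$\phi\in C^4(\R)$, $|\phi(0)|\le\beta_\phi$, and $|\phi^{(k)}|\le\beta_\phi$ for $k=1,\dots,4$.
\end{asmp}

This covers $\tanh$, sigmoid, softplus, GELU and SiLU. Unless stated otherwise, $C$ and $c$, with or without subscripts, are positive constants depending only on $L$ and $\beta_\phi$. Those without subscripts may change from line to line.

\begin{asmp}[\textbf{Data and initialization}]
\label{as:data}
$\|\x_i\|_2=1$ for all $i$, $\|\y\|_2^2\le n$, and $\theta_0\sim\cN(0,I_p)$.
\end{asmp}

\begin{asmp}[\textbf{Kernel}]
\label{as:ker}
There is $\lambda\in(0,1]$ with $\E K(\sigma\g)\succeq\lambda I$ for all $\sigma\in[1,2]$.
\end{asmp}

Assumption~\ref{as:ker} concerns random initializations only. It involves a range of variances because the accumulated probes inflate the variance of the weights. It holds with a width-independent $\lambda$ under the usual conditions. To state this, let $\Sigma_\sigma^{(0)}=XX^\top$ and $\Sigma^{(l)}_\sigma=\E[\phi(h)\phi(h)^\top]$ with $h\sim\cN(0,\sigma^2\Sigma_\sigma^{(l-1)})$, and put $\lambda_*=\min_{\sigma\in[1,2]}\lambda_{\min}(\Sigma^{(L)}_\sigma)$.

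\begin{prop}[\textbf{Kernel lower bound}]
\label{prop:ker}
Under Assumptions~\ref{as:act} and~\ref{as:data}, $\E K(\sigma\g)\succeq(\lambda_*-Cn/\sqrt m)I$ for $\sigma\in[1,2]$. If $\phi$ is not a polynomial and $\x_i\ne\pm\x_k$ for $i\ne k$, then $\lambda_*>0$. If $\phi=\tanh$, then $\lambda_*\ge c\,\lambda_{\min}(XX^\top)$.
\end{prop}

Our bounds involve one more data parameter, which always lies in $[1,n]$:
\[
\Gamma=\|X\|_2^2\ \text{ if $\phi$ is odd},\qquad \Gamma=n\ \text{ otherwise}.
\]

\begin{defn}[\textbf{Spectral norm and probe subspace}]
Let $\|\theta\|_{\spec}$ be the largest of $\|W^{(1)}\|_2,\dots,\|W^{(L)}\|_2,\|\bv\|_2$. For $\ba\in\R^T$ let
\[
Z\ba=\sum_{t=1}^Ta_t\z_t,\qquad\theta(\ba)=\theta_0+Z\ba,\qquad F(\ba)=\big(f(\theta(\ba);\x_i)\big)_{i\in[n]}.
\]
Let $\BB$ be the Euclidean unit ball of $\R^T$. The Gaussian width of $\cA\subseteq\BB$ is $w(\cA)=\E\sup_{\ba\in\cA}\langle\g,\ba\rangle$.
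\end{defn}

\begin{remark}
The iterates are $\theta_t=\theta(\ba^{(t)})$ with $\ba^{(t)}=(-\eta D_1,\dots,-\eta D_t,0,\dots,0)$. So \eqref{eq:alg} is one sweep of coordinate descent in the variable $\ba$. We write $\be_t$ for the $t$th coordinate vector and $\partial_t=\partial/\partial a_t$. \qed
\end{remark}

\section{The Hessian Restricted to the Probes}
\label{sec:hessian}

Fix a failure probability $\delta\in(0,1)$ and set $\kappa=\log(10/\delta)$. The width enters only through the following lower bound.

\begin{asmp}[\textbf{Width}]
\label{as:width}
$T\ge n/\lambda$ and $m\ge C_0(T\log m+\kappa)^4$, with $C_0$ sufficiently large.
\end{asmp}

Our aim is to bound $\partial_t^2F(\ba)$, whose entries are the Hessians of the predictor evaluated on the probe $\z_t$. The proofs for this section are in Appendix~\ref{app:hessian}.

\begin{theo}[\textbf{Restricted Hessian Bound}]
\label{thm:hess}
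Suppose Assumptions~\ref{as:act}--\ref{as:width} hold, and let $\cA\subseteq\BB$ be a deterministic compact set containing $0$. With probability at least $1-3e^{-\kappa}$, for all $\ba\in\cA$ and $t\in[T]$,
\begin{equation}
\label{eq:G2}
\Big(\frac1n\sum_{i=1}^n\big(\z_t^\top\nabla^2_\theta f(\theta(\ba);\x_i)\,\z_t\big)^2\Big)^{1/2}\le G_2:=C\sqrt{\frac\Gamma n}\Big(\sqrt n+w(\cA)+\sqrt{\kappa+\log T}\Big).
\end{equation}
\end{theo}

\begin{remark}[\textbf{Comparison with spectral norm bounds}]
For $L\ge2$ we have $\|\z_t\|_2^2\asymp m^2$. A Hessian spectral norm bound of order $m^{-1/2}$ \citep{liu20,banerjee} therefore gives order $m^{3/2}$ in \eqref{eq:G2}. \qed
\end{remark}

\begin{remark}[\textbf{The effective dimension grows with the width}]
\label{rem:rank}
Take $L=n=d=1$, $\x_1=1$ and $\phi=\tanh$, and let $r=f-y_1$. Then $\nabla^2\cL=\nabla f\nabla f^\top+r\nabla^2f$, and $\nabla^2f$ is block diagonal with blocks
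\[
\frac1{\sqrt m}\begin{pmatrix}v_j\phi''(W_j)&\phi'(W_j)\\ \phi'(W_j)&0\end{pmatrix},\qquad j\in[m].
\]
At $\theta_0$ the blocks are i.i.d.\ with negative determinant. By the law of large numbers, the positive eigenvalues of $r\nabla^2f$ sum to order $|r|\sqrt m$, where $|r|$ is of order one. So the singular values of $\nabla^2\cL(\theta_0)$ sum to $\Omega(\sqrt m)$, although its spectral norm is $O(1)$. Likewise, any positive semidefinite matrix dominating it has trace $\Omega(\sqrt m)$. A matrix that dominates the Hessian on a ball containing a minimizer is automatically positive semidefinite, and there is a minimizer at distance $O(1)$ from $\theta_0$. Theorem~\ref{thm:hess} escapes this barrier because positive and negative curvature cancel along a probe. \qed
\end{remark}

\begin{proof}[Proof sketch]
Let $A^{(l)}(\ba)$ be the matrix whose columns are the vectors $\alpha^{(l)}(\x_i)$ at $\theta(\ba)$. A unit change in $\ba$ changes every layer by $O(\sqrt m)$ in spectral norm, which is the size of the layer itself. Accordingly, we show by induction over the layers that $A^{(l)}$ and its directional derivatives up to order three have spectral norm $O(\sqrt{\Gamma m})$ throughout $\BB$. We then condition on the hidden layers of $\theta_0$ and of all the probes. The quantity $\langle\bu,\partial_t^2F(\ba)\rangle$ becomes a centered Gaussian process in $(\bu,\ba)$, and the third derivatives make its increments $O(\sqrt\Gamma)$-Lipschitz. Gaussian comparison bounds its supremum.
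\end{proof}

The same estimates give the other facts needed in Section~\ref{sec:opt}.

\begin{lemm}[\textbf{Norm, kernel and loss bounds}]
\label{lem:geom}
Under Assumptions~\ref{as:act}--\ref{as:width}, the following hold together with probability at least $1-4e^{-\kappa}$.
\begin{itemize}
\item[(a)] $\|\theta_0\|_{\spec}\le3\sqrt m$. For all $\ba\in\R^T$, $\|Z\ba\|_{\spec}\le6\sqrt m\|\ba\|_2$, and for $2\le l\le L$ the $l$th layer of $Z\ba$ has Frobenius norm at least $m\|\ba\|_2/2$.
\item[(b)] For all $\ba\in\BB$, $\frac\lambda2I\preceq K(\theta(\ba))\preceq C\,\Gamma I$ and $\max_iK_{ii}(\theta(\ba))\le C$.
\item[(c)] $\cL(\theta_0)\le B$, where $B:=C_B\kappa\ge1$.
\end{itemize}
\end{lemm}

\section{Optimization Guarantees with Restricted Smoothness}
\label{sec:opt}

Step $t$ sees the loss only on a line. We therefore need smoothness only for the functions
\[
\varphi_t(s)=\cL(\theta_{t-1}+s\z_t),\qquad \tilde\varphi_t(s)=\cL_{I_t}(\theta_{t-1}+s\z_t).
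\]
The proofs for this section are in Appendix~\ref{app:opt}.

\begin{lemm}[\textbf{Restricted Smoothness}]
\label{lem:smooth}
In the setting of Theorem~\ref{thm:hess}, let $G_1^2=C(1+\frac\Gamma n(\kappa+\log T))$. With probability at least $1-8e^{-\kappa}$, the conclusions of Lemma~\ref{lem:geom} hold, and so does the following for all $t\in[T]$ and $\bar s\ge0$. If $\cL(\theta_{t-1})\le3B$ and $\ba^{(t-1)}+s\be_t\in\cA$ for all $|s|\le\bar s$, then
\begin{equation}
\label{eq:smooth}
\sup_{|s|\le\bar s}\max\Big\{|\varphi_t''(s)|,\frac{|\tilde\varphi_t''(s)|}n\Big\}\le3\big(G_1^2+\sqrt B\,G_2+\bar s^2G_2^2\big),
\end{equation}
and
\begin{equation}
\label{eq:PL}
\varphi_t'(0)^2\le2G_1^2\cL(\theta_{t-1}),\qquad \|\nabla\cL(\theta_{t-1})\|_2^2\ge\frac\lambda n\cL(\theta_{t-1}).
\end{equation}
\end{lemm}

Using this lemma may look circular. The step size must be small in terms of $w(\cA)$, while a smaller step size requires more probes. However, the coefficient vector has squared norm of order $\eta$ and is essentially supported on $n/(\eta\lambda)$ coordinates. It therefore lies in a set of Gaussian width of order $\sqrt{n/\lambda}$, whatever $\eta$ is. This gives our main result.

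\begin{theo}[\textbf{Geometric Convergence}]
\label{thm:main}
Under Assumptions~\ref{as:act}--\ref{as:width}, run the full-batch method with
\begin{equation}
\label{eq:hyper}
\eta\le\frac{c_0}{\Lambda},\qquad \mu^2\le\frac\eta Te^{-\nu T/4},\qquad\text{where}\qquad \Lambda=\kappa\sqrt{\frac\Gamma\lambda}+\frac\Gamma n\log T,\qquad\nu=\frac{\eta\lambda}n .
\end{equation}
With probability at least $1-\delta$, for all $0\le t\le T$,
\begin{equation}
\label{eq:rate}
\cL(\theta_t)\le3Be^{-\nu t/4}\qquad\text{and}\qquad\|\theta_t-\theta_0\|_{\spec}\le C\sqrt{\eta\kappa m},
\end{equation}
and for $2\le l\le L$,
\begin{equation}
\label{eq:far}
\|W^{(l)}_T-W^{(l)}_0\|_F^2\ge\frac{\eta m^2}8\big(\cL(\theta_0)-4Be^{-\nu T/4}\big).
\end{equation}
\end{theo}

\begin{corr}[\textbf{Number of loss evaluations}]
\label{cor:main}
Let $\epsilon\in(0,1)$, $\delta\le1/\log(e/\epsilon)$, and
\[
T=\Big\lceil C_1\kappa\,\frac{n\sqrt\Gamma}{\lambda^{3/2}}\log\frac\kappa\epsilon\Big\rceil .
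\]
Choose $\eta$ and $\mu$ with equality in \eqref{eq:hyper}. For every width satisfying Assumptions~\ref{as:act}--\ref{as:width}, the full-batch method reaches $\cL(\theta_T)\le\epsilon$ with probability at least $1-\delta$, using $2T$ loss evaluations.
\end{corr}

\begin{remark}[\textbf{One choice of parameters for all widths}]
If $\lambda_*>0$, put $\lambda=\min\{1,\lambda_*/2\}$. By Proposition~\ref{prop:ker}, Assumption~\ref{as:width} then implies Assumption~\ref{as:ker}. So the same $(T,\eta,\mu)$ works for every width above a threshold that is polynomial in $n/\lambda$, $\log(1/\epsilon)$ and $\kappa$. No condition is imposed on the iterates. \qed
\end{remark}

\begin{remark}[\textbf{A spectral radius of order $\sqrt m$ is needed}]
Suppose $4Be^{-\nu T/4}\le\cL(\theta_0)/2$. Then \eqref{eq:far} says that the entries of each $m\times m$ layer have moved by at least $\frac14\sqrt{\eta\cL(\theta_0)}$ in root mean square, at every width. The layer has thus moved by order $m$ in Frobenius norm. Since $\|W\|_2\ge\|W\|_F/\sqrt m$, it has moved by order $\sqrt m$ in spectral norm, matching \eqref{eq:rate}. \qed
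\end{remark}

With mini-batches the loss can increase at a step, but independence of the width persists.

\begin{theo}[\textbf{Mini-Batches}]
\label{thm:batch}
Let $\epsilon\in(0,1)$ and $M=\frac n\lambda\log(4B/\epsilon)$. There is $C_\delta$, depending only on $L,\beta_\phi,\delta$, with the following property. Under Assumptions~\ref{as:act}--\ref{as:width}, if $T\ge C_\delta M^3$, $\eta=M/T$ and $\mu\le\epsilon/T^2$, then for every batch size $\cL(\theta_T)\le\epsilon$ with probability at least $1-\delta$.
\end{theo}

\section{Number of Loss Evaluations: A Matching Lower Bound}
\label{sec:lower}

Let $\phi=\tanh$ and suppose the eigenvalues of $XX^\top$ lie between two positive constants. Then $\Gamma=O(1)$, and $\lambda=\Omega(1)$ by Proposition~\ref{prop:ker}. For fixed $\epsilon$ and $\delta$, Corollary~\ref{cor:main} uses $O(n)$ evaluations and a step size of order one. A standard argument on adaptive linear measurements, given in Appendix~\ref{app:lower}, shows that this order is optimal.

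\begin{prop}[\textbf{Lower bound}]
\label{prop:lower}
Let $\y$ be uniform on the sphere of radius $\sqrt n$. Consider any randomized algorithm that knows $X$ and the architecture, accesses $\y$ only through at most $n/4$ adaptive evaluations of $\cL$, and outputs $\hat\theta$. Then $\cL(\hat\theta)\ge1/4$ with probability at least $1/4$.
\end{prop}

\section{Conclusions}
\label{sec:conc}

We have shown that the two-point method trains all layers of a wide smooth network with a number of loss evaluations that does not depend on the width. The proof works at the scale of the layerwise spectral norm ball, which the iterates provably reach, and controls curvature only along the probes. The results concern the training loss from a random initialization. The depth is treated as a constant and the width threshold is not optimized. We do not know whether the factor $\sqrt{\Gamma/\lambda}$ in \eqref{eq:hyper} is needed for ill-conditioned data.

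\appendix

\section{The Hessian Restricted to the Probes}
\label{app:hessian}

This appendix proves Theorem~\ref{thm:hess}, Lemma~\ref{lem:geom} and Proposition~\ref{prop:ker}. The constant $C_0$ of Assumption~\ref{as:width} is chosen last. That assumption gives $n\le T\le m$ and makes $m$ larger than any given constant.

\subsection{Standard tools}

We use the following facts; see \citet{vershynin}, \citet{davidson} for the singular values, and \citet{pisier} for (T3).
\begin{itemize}
\item[(T1)] If $\Psi$ is $\ell$-Lipschitz, then $\Prob(\Psi(\g)>\E\Psi(\g)+\ell s)\le e^{-s^2/2}$. This applies to the supremum of a centered Gaussian process with variances at most $\ell^2$. For an $N\times N'$ standard Gaussian matrix with $N\ge N'$, each of the bounds $s_{\max}\le\sqrt N+\sqrt{N'}+s$ and $s_{\min}\ge\sqrt N-\sqrt{N'}-s$ fails with probability at most $e^{-s^2/2}$.
\item[(T2)] (Sudakov--Fernique) If centered Gaussian processes satisfy $\E(V_s-V_{s'})^2\le\E(V'_s-V'_{s'})^2$ for all $s,s'$, then $\E\sup V\le\E\sup V'$.
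\item[(T3)] For $\Psi\in C^1$ of polynomial growth and $q\ge2$, $\|\Psi(\g)-\E\Psi(\g)\|_{L^q}\le C\sqrt q\,\big\|\|\nabla\Psi(\g)\|_2\big\|_{L^q}$.
\item[(T4)] The unit ball and the unit sphere of $\R^k$ have $s$-nets of size at most $(1+2/s)^k$. The norm of a linear map from $\R^k$ to a normed space is at most twice its maximum on a $\frac12$-net of the sphere.
\end{itemize}

\begin{lemm}
\label{lem:squares}
If $Y_1,\dots,Y_m$ are i.i.d.\ and $\|Y_1\|_{L^q}\le q^2$ for all $q\ge2$, then $\Prob(\sum_jY_j^2>Cm)\le e^{-m^{1/4}}$.
\end{lemm}
\begin{proof}
Markov's inequality gives $\Prob(|Y_1|>s)\le e^{-\sqrt{s/e}}$ for $s\ge4e$. Hence $|Y_1|$ is stochastically dominated by $C(1+g^4)$ with $g\sim\cN(0,1)$, and $\sum_jY_j^2$ is dominated by $C(m+\|\g\|_8^8)$ with $\g\in\R^m$. The norm $\|\g\|_8$ is $1$-Lipschitz with mean at most $(105m)^{1/8}\le2m^{1/8}$. Apply (T1) with $s=2m^{1/8}$.
\end{proof}

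\subsection{Bounds on the layerwise spectral norm ball}

Let $A^{(l)}$ and $H^{(l)}$ be the matrices with columns $\alpha^{(l)}(\x_i)$ and $h^{(l)}(\x_i)$. For a single input define $\bb^{(L)}=\bv$ and $\bb^{(l-1)}=m^{-1/2}(W^{(l)})^\top(\phi'(h^{(l)})\odot\bb^{(l)})$. Then $\bb^{(l)}=M_l\bv$ for a matrix $M_l$ that does not depend on $\bv$. The next lemma follows \citet{liu20} and \citet{banerjee}.

\begin{lemm}
\label{lem:ball}
If $\gamma\ge1$, $\|\theta\|_{\spec}\le\gamma\sqrt m$ and $\|\x\|_2=1$, then $\|\alpha^{(l)}\|_2/\sqrt m$, $\|M_l\|_2$ and $\|\nabla_\theta f\|_2$ are at most $C\gamma^C$. Moreover,
\[
\|\nabla_\theta^2f\|_2\le\frac{C\gamma^C}{\sqrt m}\Big(1+\max_{l\in[L]}\|\bb^{(l)}\|_\infty\Big),\qquad \|K(\theta)\|_2\le\frac{C\gamma^C}m\max_{0\le l\le L}\|A^{(l)}\|_2^2 .
\]
\end{lemm}
\begin{proof}
The first two bounds follow from $\|\alpha^{(l)}\|_2\le\beta_\phi(\sqrt m+\gamma\|\alpha^{(l-1)}\|_2)$ and $\|M_{l-1}\|_2\le\beta_\phi\gamma\|M_l\|_2$. Let dots denote derivatives along a Euclidean unit vector $(U^{(1)},\dots,U^{(L)},\bu)\in\R^p$. Then $\dot\alpha^{(0)}=0$ and
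\begin{equation}
\label{eq:dot}
\dot h^{(l)}=\frac{U^{(l)}\alpha^{(l-1)}+W^{(l)}\dot\alpha^{(l-1)}}{\sqrt m},\qquad\dot\alpha^{(l)}=\phi'(h^{(l)})\odot\dot h^{(l)},\qquad\dot f=\frac{\bu^\top\alpha^{(L)}+\bv^\top\dot\alpha^{(L)}}{\sqrt m}.
\end{equation}
By induction, $\|\dot h^{(l)}\|_2$, $\|\dot\alpha^{(l)}\|_2$ and $|\dot f|$ are at most $C\gamma^C$. Differentiating again and unrolling the recursion gives
\[
\sqrt m\,\ddot f=2\bu^\top\dot\alpha^{(L)}+\sum_{l=1}^L\Big\langle\bb^{(l)},\ \phi''(h^{(l)})\odot\dot h^{(l)}\odot\dot h^{(l)}+\frac2{\sqrt m}\phi'(h^{(l)})\odot U^{(l)}\dot\alpha^{(l-1)}\Big\rangle .
\]
The vector paired with $\bb^{(l)}$ has $\ell_1$ norm at most $C\gamma^C$, which proves the Hessian bound. Finally, apply \eqref{eq:dot} to all inputs at once. This gives $\|\dot A^{(l)}\|_F\le\beta_\phi(\|A^{(l-1)}\|_2/\sqrt m+\gamma\|\dot A^{(l-1)}\|_F)$, and the vector of the $n$ values of $\dot f$ has norm at most $\|A^{(L)}\|_2/\sqrt m+\gamma\|\dot A^{(L)}\|_F$. This bounds $\|J(\theta)\|_2=\|K(\theta)\|_2^{1/2}$.
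\end{proof}

\begin{lemm}
\label{lem:probes}
The event $\mathcal E$ described in Lemma~\ref{lem:geom}(a) has probability at least $1-e^{-\kappa}$.
\end{lemm}
\begin{proof}
By (T1), $\|\g\|_{\spec}\le3\sqrt m$ except with probability $(L+1)e^{-m/2}$. Apply this to $\theta_0$ and to $Z\ba$ for each $\ba$ in a $\frac12$-net of the sphere, and use (T4). For $2\le l\le L$, the $l$th layer of $Z$ is an $m^2\times T$ standard Gaussian matrix. Its least singular value is at least $m-\sqrt T-\sqrt m\ge m/2$ except with probability $e^{-m/2}$. The total failure probability is at most $(L+1)(5^T+2)e^{-m/2}\le e^{-\kappa}$.
\end{proof}

On $\mathcal E$ we have $\|\theta(\ba)\|_{\spec}\le9\sqrt m$ for $\ba\in\BB$. By the product and chain rules, all derivatives of $\ba\mapsto A^{(l)}(\ba)$ of order at most four along unit directions are then at most $m^C$ in norm on $\BB$. Similarly, $\ba\mapsto K(\theta(\ba))$ is $m^C$-Lipschitz on $\BB$. We use these crude bounds only to pass from nets to all of $\BB$.

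\subsection{Spectral norms of the derivatives of $A^{(l)}$}

For $\tau_1,\tau_2,\tau_3\in\BB$ and $S\subseteq\{1,2,3\}$, let $\partial_S$ be the mixed derivative in $\ba$ along the directions $\tau_k$, $k\in S$. In particular, $\partial_\emptyset$ is the identity.

\begin{lemm}
\label{lem:jets}
With probability at least $1-2e^{-\kappa}$, $\|\partial_SA^{(l)}(\ba)\|_2\le C\sqrt{\Gamma m}$ for all $0\le l\le L$, all $S$, and all $\ba,\tau_1,\tau_2,\tau_3\in\BB$.
\end{lemm}
\begin{proof}
First fix $(\ba,\tau_1,\tau_2,\tau_3)$. We show by induction on $l$ that, for all $S$,
\begin{equation}
\label{eq:ind}
\|\partial_SA^{(l)}\|_2\le C\sqrt{\Gamma m},\qquad\text{and each column of $\partial_SA^{(l)}$ has norm at most $C\sqrt m$},
\end{equation}
where each layer adds at most $8(5^n+n)e^{-m^{1/4}}$ to the failure probability. For $l=0$ this holds because $A^{(0)}=\sqrt mX^\top$ is constant and $\|X\|_2^2\le\Gamma$.

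Condition on the layers below $l$ of $\theta_0,\z_1,\dots,\z_T$, and suppose \eqref{eq:ind} holds for $l-1$. Let $W^{(l)}(\ba)$ and $U_k^{(l)}$ be the $l$th layers of $\theta(\ba)$ and $Z\tau_k$. Since $W^{(l)}(\ba)$ is affine in $\ba$,
\begin{equation}
\label{eq:leib}
\partial_SH^{(l)}=\frac1{\sqrt m}\Big(W^{(l)}(\ba)\,\partial_SA^{(l-1)}+\sum_{k\in S}U_k^{(l)}\,\partial_{S\setminus\{k\}}A^{(l-1)}\Big).
\end{equation}
Let $\zeta_{ji}=((\partial_SH^{(l)})_{ji})_S\in\R^8$ and $\zeta_j=(\zeta_{ji})_{i\in[n]}\in\R^{8n}$. The vectors $\zeta_1,\dots,\zeta_m$ are conditionally i.i.d.\ centered Gaussians. Each of $W^{(l)}(\ba)$ and $U_k^{(l)}$ has i.i.d.\ entries of variance at most $2$. Hence, by \eqref{eq:ind}, \eqref{eq:leib} and the triangle inequality in $L^2$, each coordinate of $\zeta_j$ has variance at most $C$, and $\|\mathrm{Cov}(\zeta_j)\|_2\le C\Gamma$.

By the chain rule, $(\partial_SA^{(l)})_{ji}=\Psi_S(\zeta_{ji})$, where
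\[
\Psi_S(\zeta)=\sum_{\pi}\phi^{(|\pi|)}(\zeta_\emptyset)\prod_{S'\in\pi}\zeta_{S'}
\]
and $\pi$ ranges over the partitions of $S$, with $\Psi_\emptyset(\zeta)=\phi(\zeta_\emptyset)$. By Assumption~\ref{as:act}, $|\Psi_S(\zeta)|$ and $\|\nabla\Psi_S(\zeta)\|_2$ are at most $C(1+\|\zeta\|_2^3)$. In particular $\|\Psi_S(\zeta_{ji})\|_{L^q}\le Cq^2$ for $q\ge2$, so Lemma~\ref{lem:squares} gives the column bound.

For the spectral norm, fix a unit vector $\bu\in\R^n$ and let $Y_j=\sum_iu_i\Psi_S(\zeta_{ji})$, the $j$th entry of $(\partial_SA^{(l)})\bu$. We always have $|\E Y_j|\le C\sqrt n$. If $\phi$ is odd, then $\phi^{(k)}(-s)=(-1)^{k+1}\phi^{(k)}(s)$, so $\Psi_S$ is odd and $\E Y_j=0$. In both cases $|\E Y_j|\le C\sqrt\Gamma$. Writing $\zeta_j=\mathrm{Cov}(\zeta_j)^{1/2}\g$, we get
\[
\|\nabla_\g Y_j\|_2^2\le C\Gamma\sum_iu_i^2\big(1+\|\zeta_{ji}\|_2^6\big).
\]
The right side has $L^{q/2}$ norm at most $C\Gamma q^3$. So (T3) gives $\|Y_j\|_{L^q}\le C\sqrt\Gamma q^2$, and Lemma~\ref{lem:squares} gives $\sum_jY_j^2\le C\Gamma m$ except with probability $e^{-m^{1/4}}$. A $\frac12$-net for $\bu$ completes the induction.

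Now take an $m^{-C'}$-net of $\BB$ for each of $\ba,\tau_1,\tau_2,\tau_3$. By a union bound, \eqref{eq:ind} holds at all net points except with probability $\exp(CT\log m-m^{1/4})\le e^{-\kappa}$. On $\mathcal E$, the matrix $\partial_SA^{(l)}(\ba)$ is $m^C$-Lipschitz in $(\ba,\tau_1,\tau_2,\tau_3)$. For a large enough constant $C'$ the bound therefore extends to $\BB^4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hess}}

The conclusion of Lemma~\ref{lem:jets} depends only on the hidden layers of $\theta_0,\z_1,\dots,\z_T$. Condition on these and suppose it holds. We have $F(\ba)=m^{-1/2}A^{(L)}(\ba)^\top\bv(\ba)$, where $\bv(\ba)$ is the last layer of $\theta(\ba)$. So $F$ and its derivatives are linear in the remaining Gaussian variables. By the product rule as in \eqref{eq:leib} and Lemma~\ref{lem:jets},
\begin{equation}
\label{eq:var}
\|\langle\bu,\partial_SF(\ba)\rangle\|_{L^2}\le C\sqrt\Gamma\,\|\bu\|_2\qquad\text{for all }\bu\in\R^n,\ \text{all }S,\ \text{and }\ba,\tau_1,\tau_2,\tau_3\in\BB.
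\end{equation}
Fix $t$ and consider the centered Gaussian process $V_{\bu,\ba}=\langle\bu,\partial_t^2F(\ba)\rangle$, indexed by unit vectors $\bu$ and $\ba\in\cA$. Take $\tau_1=\tau_2=\be_t$ in \eqref{eq:var}. The choice $S=\{1,2\}$ bounds the variances by $C\Gamma$ and controls the increments in $\bu$. The choice $S=\{1,2,3\}$, integrated along the segment from $\ba$ to $\ba'$ in $\BB$, controls the increments in $\ba$. Together they give
\[
\E(V_{\bu,\ba}-V_{\bu',\ba'})^2\le C\Gamma\big(\|\bu-\bu'\|_2^2+\|\ba-\ba'\|_2^2\big).
\]
By (T2), comparison with $\sqrt{C\Gamma}(\langle\g,\bu\rangle+\langle\g',\ba\rangle)$ for independent $\g,\g'$ gives $\E\sup V\le C\sqrt\Gamma(\sqrt n+w(\cA))$. By (T1) and a union bound over $t$, except with probability $e^{-\kappa}$,
\[
\max_{t\in[T]}\sup_{\ba\in\cA}\|\partial_t^2F(\ba)\|_2\le C\sqrt\Gamma\big(\sqrt n+w(\cA)+\sqrt{\kappa+\log T}\big).
\]
The $i$th entry of $\partial_t^2F(\ba)$ is $\z_t^\top\nabla_\theta^2f(\theta(\ba);\x_i)\z_t$, so dividing by $\sqrt n$ gives \eqref{eq:G2}. \qed

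\subsection{Proof of Lemma~\ref{lem:geom}}

Part (a) is Lemma~\ref{lem:probes}. The event constructed in the proof of Lemma~\ref{lem:jets} is contained in $\mathcal E$. On it, Lemma~\ref{lem:ball} with $\gamma=9$ gives both upper bounds in (b).

For the lower bound, fix $\ba\in\BB$. Then $\theta(\ba)$ has the law of $\sigma\g$ with $\sigma=(1+\|\ba\|_2^2)^{1/2}\in[1,2]$. Let $\log m\le q\le m$ and $\gamma=1+\|\sigma\g\|_{\spec}/\sqrt m$. By (T1), every fixed power of $\gamma$ has $L^{2q}$ norm at most $C$. Given the hidden layers, each of the $m$ entries of $\bb^{(l)}=M_l\bv$ is a centered Gaussian with standard deviation at most $2\|M_l\|_2$. Hence $\|\bb^{(l)}\|_\infty$ has $L^{2q}$ norm at most $Cm^{1/(2q)}\sqrt q\le C\sqrt q$. Writing $f_i=f(\cdot\,;\x_i)$, we have $\nabla K_{ik}=\nabla^2f_i\nabla f_k+\nabla^2f_k\nabla f_i$. So Lemma~\ref{lem:ball}, the Cauchy--Schwarz inequality and (T3) give
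\[
\|K_{ik}(\sigma\g)-\E K_{ik}(\sigma\g)\|_{L^q}\le Cq/\sqrt m .
\]
By Markov's inequality and Assumption~\ref{as:ker}, $K(\theta(\ba))\succeq(\lambda-Cnq/\sqrt m)I$ except with probability $n^2e^{-q}$.

Take an $m^{-C'}$-net of $\BB$ and $q=C''(T\log m+\kappa)$, with $C''$ so large that the union bound over the net costs at most $e^{-\kappa}$. Since $n/\lambda\le T$, Assumption~\ref{as:width} gives $q\le m$ and $Cnq/\sqrt m\le\lambda/4$. On $\mathcal E$, for large $C'$, passing from the net to $\BB$ changes $K$ by at most $1/m\le\lambda/4$. This proves (b).

For (c), condition on hidden layers of $\theta_0$ with spectral norms at most $3\sqrt m$. Then $F(0)$ is a centered Gaussian vector with $\E\|F(0)\|_2^2=\|A^{(L)}\|_F^2/m\le Cn$. By (T1), $\|F(0)\|_2^2\le Cn\kappa$ except with probability $e^{-\kappa}$. Together with $\|\y\|_2^2\le n$ this gives (c). The failure probabilities sum to at most $4e^{-\kappa}$. \qed

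\subsection{Proof of Proposition~\ref{prop:ker}}

The argument is standard \citep{daniely,du}; we include it to have uniformity in $\sigma$. At $\theta=\sigma\g$ let $\hat\Sigma^{(l)}=(A^{(l)})^\top A^{(l)}/m$. Keeping only the gradient in $\bv$ gives $K\succeq\hat\Sigma^{(L)}$. It thus suffices to show, for every fixed $q\ge2$, that each entry of $\hat\Sigma^{(l)}-\Sigma_\sigma^{(l)}$ has $L^q$ norm at most $C(q)/\sqrt m$. This is trivial for $l=0$.

Let $\Phi(\Sigma)=\E[\phi(h)\phi(h)^\top]$ with $h\sim\cN(0,\sigma^2\Sigma)$. By Lemma~\ref{lem:ball}, all fixed moments of the entries of $\hat\Sigma^{(l-1)}$ are bounded. Given the lower layers, $\hat\Sigma^{(l)}_{ik}$ is an average of $m$ i.i.d.\ terms with mean $\Phi(\hat\Sigma^{(l-1)})_{ik}$. By (T3), it differs from this mean by at most $C(q)/\sqrt m$ in $L^q$. The second derivatives of $(s,s')\mapsto\phi(s)\phi(s')$ grow at most linearly. Gaussian integration by parts along the segment between two covariance matrices therefore gives
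\[
|\Phi(\Sigma)_{ik}-\Phi(\Sigma')_{ik}|\le C(1+|\Sigma|+|\Sigma'|)\,|\Sigma-\Sigma'|,
\]
where $|\cdot|$ is the largest absolute entry with both indices in $\{i,k\}$. The Cauchy--Schwarz inequality and the hypothesis for $(l-1,2q)$ complete the induction.

For positivity, the diagonal entries of $\Sigma_\sigma^{(l-1)}$ share a value $\rho>0$ that does not depend on the data. Let $c_k$ be the coefficients of $\phi(\sigma\sqrt\rho\,\cdot)$ in the orthonormal Hermite basis. Then
\[
\Sigma_\sigma^{(l)}=\sum_{k\ge0}c_k^2\,\big(\Sigma_\sigma^{(l-1)}/\rho\big)^{\odot k},
\]
and every term is positive semidefinite. If $\phi$ is not a polynomial, infinitely many $c_k$ are nonzero. If the off-diagonal entries of $\Sigma_\sigma^{(l-1)}/\rho$ lie in $(-1,1)$, its entrywise powers tend to $I$, so $\Sigma_\sigma^{(l)}\succ0$. The off-diagonal condition holds for $XX^\top$ by hypothesis, and it holds for every positive definite correlation matrix. Induction and continuity in $\sigma$ give $\lambda_*>0$. For $\tanh$, keep only the term $k=1$, for which $c_1^2/\rho=\sigma^2(\E\phi'(\sigma\sqrt\rho\,g))^2\ge c$ because $\rho\le1$. \qed

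\section{Restricted Smoothness and Convergence}
\label{app:opt}

This appendix proves the results of Sections~\ref{sec:opt} and~\ref{sec:lower}. We write $\cL_t=\cL(\theta_t)$, $a_t=-\eta D_t$, and $g_t=\varphi_t'(0)=\langle\nabla\cL(\theta_{t-1}),\z_t\rangle$.

\subsection{Proof of Lemma~\ref{lem:smooth}}

The probe $\z_t$ is independent of $\theta_{t-1}$. By (T1) and a union bound, except with probability $e^{-\kappa}$, for all $t\in[T]$,
\[
\|J(\theta_{t-1})\z_t\|_2\le\sqrt{\tr K(\theta_{t-1})}+\sqrt{2\|K(\theta_{t-1})\|_2(\kappa+\log T)} .
\]
Intersect this event with those of Theorem~\ref{thm:hess} and Lemma~\ref{lem:geom}. Let $t$ and $\bar s$ satisfy the hypotheses, and put $\br(s)=(F(\ba^{(t-1)}+s\be_t)-\y)/\sqrt n$, so that $\varphi_t=\frac12\|\br\|_2^2$. Since $\ba^{(t-1)}\in\BB$, Lemma~\ref{lem:geom}(b) gives $\|\br'(0)\|_2\le G_1$. Also $\|\br(0)\|_2=\sqrt{2\cL_{t-1}}\le\sqrt{6B}$, and $\|\br''(s)\|_2\le G_2$ for $|s|\le\bar s$. Both $|\varphi_t''(s)|$ and $|\tilde\varphi_t''(s)|/n$ are therefore at most
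\[
\|\br'(s)\|_2^2+\|\br(s)\|_2\|\br''(s)\|_2\le(G_1+\bar sG_2)^2+G_2\big(\sqrt{6B}+\bar sG_1+\tfrac12\bar s^2G_2\big).
\]
Using $2\bar sG_1G_2\le G_1^2+\bar s^2G_2^2$ gives \eqref{eq:smooth}. The identities $g_t=\langle\br(0),\br'(0)\rangle$ and $\|\nabla\cL(\theta_{t-1})\|_2^2=\frac1n\br(0)^\top K(\theta_{t-1})\br(0)$ give \eqref{eq:PL}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{The coefficient set.} Let $R^2=42\eta B$, $\omega_t=e^{\nu t/8}$, and
\[
\cA=\Big\{\ba\in\R^T:\sum_{t=1}^T\omega_ta_t^2\le R^2\Big\}.
\]
Since $\Lambda\ge\kappa$, a small $c_0$ ensures $R\le1$ and $\nu\le\nu\kappa\le1$. So $\cA\subseteq\BB$. By the Cauchy--Schwarz and Jensen inequalities,
\[
w(\cA)\le R\Big(\sum_{t\ge1}\omega_t^{-1}\Big)^{1/2}\le R\sqrt{8/\nu}\le C\sqrt{n\kappa/\lambda}.
\]
Hence $G_2\le C(\sqrt{\kappa\Gamma/\lambda}+\sqrt{\Gamma\log T/n})$. It follows that $\sqrt BG_2\le C\Lambda$ and $R^2G_2^2\le C\eta\Lambda^2$. Also $G_1^2\le C\Lambda$. For small $c_0$ we obtain
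\begin{equation}
\label{eq:beta}
3\big(G_1^2+\sqrt BG_2+R^2G_2^2\big)\le1/\eta .
\end{equation}

\paragraph{The probes.} Let $\xi_t$ be the component of $\z_t$ along the unit vector in the direction of $\nabla\cL(\theta_{t-1})$, or along a fixed unit vector if this gradient vanishes. The $\xi_t$ are i.i.d.\ standard Gaussians, and $g_t=\|\nabla\cL(\theta_{t-1})\|_2\,\xi_t$. Since $\E e^{-\xi_t^2}=3^{-1/2}\le e^{-1/2}$, the sequence $\exp(t/2-\sum_{k\le t}\xi_k^2)$ is a nonnegative supermartingale. By the maximal inequality, except with probability $e^{-\kappa}$,
\begin{equation}
\label{eq:xi}
\sum_{k\le t}\xi_k^2\ge t/2-\kappa\qquad\text{for all }t\in[T].
\end{equation}
We work on the intersection of this event with that of Lemma~\ref{lem:smooth}. It has probability at least $1-\delta$, and the rest of the proof is deterministic.

\paragraph{Induction.} We claim that for $0\le t\le T$,
\begin{equation}
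\label{eq:claim}
\cL_t\le3Be^{-\nu t/4}\qquad\text{and}\qquad\sum_{k\le t}\omega_ka_k^2\le21\eta B .
\end{equation}
This holds at $t=0$. Suppose it holds up to $t-1$, and put $\bar s^2=21\eta B/\omega_t$. Then $\ba^{(t-1)}+s\be_t\in\cA$ for $|s|\le\bar s$. By \eqref{eq:smooth} and \eqref{eq:beta}, $|\varphi_t''|\le1/\eta$ on $[-\bar s,\bar s]$. By \eqref{eq:hyper} we have $\mu\le\bar s$, so Taylor's theorem gives
\begin{equation}
\label{eq:fd}
|D_t-g_t|\le\frac\mu{2\eta},\qquad\text{and hence}\qquad a_t^2\le2\eta^2g_t^2+\frac{\mu^2}2 .
\end{equation}
By \eqref{eq:PL} and $\eta G_1^2\le1$,
\[
a_t^2\le4\eta\cL_{t-1}+\mu^2/2\le\big(12e^{1/4}+\tfrac12\big)\eta Be^{-\nu t/4}\le\bar s^2 .
\]
So the step stays in the interval of smoothness, and
\begin{equation}
\label{eq:descent}
\cL_t=\varphi_t(a_t)\le\cL_{t-1}-\eta D_tg_t+\frac\eta2D_t^2\le\cL_{t-1}-\frac\eta2g_t^2+\frac{\mu^2}{8\eta}.
\end{equation}
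By \eqref{eq:PL}, $\eta g_t^2\ge\nu\xi_t^2\cL_{t-1}$. Thus $\cL_t\le e^{-\nu\xi_t^2/2}\cL_{t-1}+\mu^2/(8\eta)$. The same inequalities hold at all earlier steps. Unrolling them and using \eqref{eq:xi} and \eqref{eq:hyper},
\[
\cL_t\le Be^{\nu\kappa/2}e^{-\nu t/4}+\frac{T\mu^2}{8\eta}\le3Be^{-\nu t/4}.
\]
For the second claim, \eqref{eq:fd} and \eqref{eq:descent} give $a_k^2\le4\eta(\cL_{k-1}-\cL_k)+\mu^2$ for $k\le t$. Summation by parts yields
\[
\sum_{k=1}^t\omega_k(\cL_{k-1}-\cL_k)\le\cL_0+\sum_{k=0}^{t-1}(\omega_{k+1}-\omega_k)\cL_k\le B+3B(e^{\nu/8}-1)\sum_{k\ge0}e^{-\nu k/8}=B+3Be^{\nu/8}\le5B .
\]
Also $\sum_{k\le T}\omega_k\mu^2\le\eta$. So $\sum_{k\le t}\omega_ka_k^2\le21\eta B$, which proves \eqref{eq:claim}.

\paragraph{Displacement.} Lemma~\ref{lem:geom}(a) and \eqref{eq:claim} give $\|\theta_t-\theta_0\|_{\spec}\le6R\sqrt m$, completing \eqref{eq:rate}. The lower Taylor bound and \eqref{eq:fd} give
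\[
\cL_{t-1}-\cL_t\le\eta D_tg_t+\frac\eta2D_t^2\le2\eta D_t^2+\frac\eta2(D_t-g_t)^2\le\frac{2a_t^2}\eta+\frac{\mu^2}{8\eta}.
\]
Summing over $t$, we get $\|\ba^{(T)}\|_2^2\ge\frac\eta2(\cL_0-\cL_T)-\frac{T\mu^2}{16}\ge\frac\eta2(\cL_0-4Be^{-\nu T/4})$. The Frobenius bound in Lemma~\ref{lem:geom}(a) now gives \eqref{eq:far}. \qed

\subsection{Proof of Corollary~\ref{cor:main}}

Take $C_1\ge2$. We have $\Gamma\le n$ and $\log(1/\epsilon)\le1/\delta\le e^\kappa$. Hence $\log T\le C(\log C_1)\,\kappa\sqrt{n/\lambda}$, where $C$ does not depend on $C_1$. Since $\Gamma/n\le\sqrt{\Gamma/n}$, this gives $\Lambda\le C(\log C_1)\,\kappa\sqrt{\Gamma/\lambda}$. Therefore
\[
\nu T=\frac{c_0\lambda T}{n\Lambda}\ge\frac{c\,C_1}{\log C_1}\log\frac\kappa\epsilon .
\]
For large $C_1$ this is at least $4\log(3B/\epsilon)$, and \eqref{eq:rate} gives the claim. \qed

\subsection{Proof of Theorem~\ref{thm:batch}}

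In this proof constants may also depend on $\delta$, but not on $C_\delta$. Let $\vartheta=(M+\log T)M^2/T$. Taking $C_\delta$ large makes $\vartheta$ as small and $T$ as large as we wish. Note that $n\le M\le T^{1/3}$ and $\eta^2T=M^2/T\le\vartheta$.

\paragraph{The probes and batches.} Let $\tilde g_t=\tilde\varphi_t'(0)$. Call step $t$ \emph{regular} if $\cL_{t-1}>0$ and $K(\theta_{t-1})$ satisfies the bounds of Lemma~\ref{lem:geom}(b). This is determined by the past. At a regular step set $P_t=g_t\tilde g_t/\cL_{t-1}$ and $Q_t=\tilde g_t^2/\cL_{t-1}$. Otherwise set $P_t=\lambda/n$ and $Q_t=0$.

Let $\E_t$ denote expectation given the past. At a regular step, $\|\nabla\cL_I(\theta_{t-1})\|_2^2\le C\cL_I(\theta_{t-1})$ for every $I$, and $\E_t[g_t\tilde g_t]=\|\nabla\cL(\theta_{t-1})\|_2^2$. We also use $\E[\langle\bu,\g\rangle^2\langle\bu',\g\rangle^2]\le3\|\bu\|_2^2\|\bu'\|_2^2$ and the unbiasedness of the batch loss. At every step these give
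\[
\E_tP_t\ge\lambda/n,\qquad\E_tP_t^2\le C,\qquad\E_tQ_t\le C .
\]
By Doob's $L^2$ maximal inequality and Markov's inequality, except with probability $2e^{-\kappa}$,
\begin{equation}
\label{eq:PQ}
\sum_{j<k\le t}P_k\ge\frac\lambda n(t-j)-C\sqrt T\quad(0\le j\le t\le T),\qquad\sum_{k\le T}Q_k\le C_2T .
\end{equation}

\paragraph{The coefficient set.} Let $\cA$ be the centered ball of radius $R$, where $R^2=4(3BC_2+1)\eta^2T\le1$. Then $w(\cA)\le R\sqrt T\le CM$. So $G_1^2\le C\log T$, $G_2\le C(M+\log T)$, and $R^2G_2^2\le C\vartheta(M+\log T)$. With $\bar s=R/\sqrt2$, the right side of \eqref{eq:smooth} is at most $\beta:=C(M+\log T)$. Note that $\beta\eta^2T\le C\vartheta$. We work on the event where Lemma~\ref{lem:smooth} and \eqref{eq:PQ} hold, which has probability at least $1-10e^{-\kappa}=1-\delta$.

\paragraph{Induction.} We claim that $\cL_t\le2Be^{-\eta\lambda t/n}+\epsilon/2$ and $\|\ba^{(t)}\|_2\le\bar s$ for all $t\le T$. This holds at $t=0$. Suppose it holds up to $t-1$, so that $\cL_k\le3B$ for $k<t$. Then Lemma~\ref{lem:smooth} applies at all steps $k\le t$. At each of them $g_k\tilde g_k=P_k\cL_{k-1}$ and $\tilde g_k^2=Q_k\cL_{k-1}$, because either the step is regular or $\cL_{k-1}=0$. Since $\mu\le\bar s$, the errors $\Delta_k=D_k-\tilde g_k$ satisfy
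\[
|\Delta_k|\le n\beta\mu/2\le C\epsilon T^{-4/3}\le1 .
\]
Hence $\|\ba^{(t)}\|_2^2\le2\eta^2\sum_{k\le t}(3BQ_k+1)\le\bar s^2$, which is the second claim. In particular $|a_k|\le\bar s$, and Taylor's theorem gives
\[
\cL_k\le(1-\eta P_k+\beta\eta^2Q_k)\cL_{k-1}+\eta|\Delta_kg_k|+\beta\eta^2\Delta_k^2\le e^{-\eta P_k+\beta\eta^2Q_k}\cL_{k-1}+\frac\epsilon{4T}.
\]
The last step uses $\eta\le1$, $\beta\eta^2\le1$, and $|g_k|\le C\sqrt{\log T}$, which follows from \eqref{eq:PL}. By \eqref{eq:PQ}, the product of the exponential factors over $j<k\le t$ is at most
\[
\exp\big(-\eta\lambda(t-j)/n+C\sqrt\vartheta+C\vartheta\big)\le2e^{-\eta\lambda(t-j)/n}.
\]
Unrolling the recursion proves the first claim. Finally, $\eta\lambda T/n=\log(4B/\epsilon)$, so $\cL_T\le\epsilon$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}
\label{app:lower}

Fix the internal randomness of the algorithm. Since $\|\y\|_2^2=n$ is known, evaluating $\cL$ at $\theta$ is equivalent to learning the inner product of $\y$ with the known vector $(f(\theta;\x_i))_{i\in[n]}$. After orthogonalizing and granting extra measurements if needed, we may assume that the algorithm learns the inner products with $k=\lfloor n/4\rfloor$ adaptively chosen orthonormal vectors.

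By induction on $j$, given the first $j$ answers, the component of $\y$ orthogonal to the first $j$ vectors is uniform on a centered sphere in their orthogonal complement. The next measurement multiplies its expected squared norm by $1-1/(n-j)$. So the final unobserved component $\y_\perp$ satisfies $\E\|\y_\perp\|_2^2=n-k$. Markov's inequality applied to $n-\|\y_\perp\|_2^2$ gives $\|\y_\perp\|_2^2\ge n/2$ with probability at least $1/2$.

The answers determine $\|\y_\perp\|_2$, $\y-\y_\perp$, and the output vector $\hat\y=(f(\hat\theta;\x_i))_{i\in[n]}$. Given the answers, $\y_\perp$ is symmetric. With conditional probability at least $1/2$ we thus have $\langle\hat\y-(\y-\y_\perp),\y_\perp\rangle\le0$, and then $\|\hat\y-\y\|_2^2\ge\|\y_\perp\|_2^2$. Hence $\cL(\hat\theta)\ge1/4$ with probability at least $1/4$. \qed

\end{document}
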